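# Learning Without Surprise in Mis-Specified Linear Oligopolies

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms selling substitutes, in a linear market with symmetric cross-price effects and independent normal shocks, each believe that they are monopolists facing an unknown demand curve. Each has a prior, with a density in the intercept, and may use any rule that would find the optimal price if its belief were right. We ask where learning can lead without some firm's own prices and sales refuting its belief. For almost all true intercepts, it can lead only to prices at which the Jacobian of the firms' profits is singular, and convergence to Nash equilibrium refutes the belief of every firm. If each firm considers only countably many slopes possible, any such limit lies above the Nash prices. In a duopoly it is then unique and Pareto efficient. Conversely, in every such market there are rules, tuned to its slopes and variances, which reach Pareto efficient prices while the law of each firm's entire record is absolutely continuous with respect to a monopolist's. These rules use correlated private signals in general, and none in a duopoly.

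## Introduction

The usual defence of an equilibrium with mistaken beliefs is that nothing observed there contradicts them. But agents who have learnt their way to an equilibrium have also observed the path. While one agent is learning so are the others, and their adjustments appear in her residuals. The adjustments die out, but her sample grows, and it is not clear whether she will ever be sure that something is wrong.

Brousseau and Kirman (1991) raised this issue in the duopoly of Kirman (1975, 1983), where each firm omits its rival's price from its demand curve. They asked which equilibria can be reached with no error along the way. For least squares learning without noise, started from prices lying exactly on a line, they found an arc of a hyperbola which contains the joint monopoly prices and not the Nash prices. They closed with two wider questions: how far can players tell from their own observations that they are in a game, and would learning converge if they could?

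We take up these questions for $n$ firms selling substitutes, with linear demand, symmetric cross-price effects and independent normal shocks. We do not fix a learning rule. A firm may experiment, randomise, or use signals correlated with those of its rivals. We require only that its rule would find the optimal price if its model were true, and that its prior be regular in a sense given below. A firm is *surprised* if its record falls in a certain explicit set to which its belief gives probability zero.

In the first part of the paper we show that Pareto efficient prices can be learnt without any firm ever observing an event that it thought impossible. The rules that achieve this depend on the slopes and variances of the market, but not on its intercepts.

In the second part we show, for almost all intercepts, that little else can be learnt in this way. If nobody is surprised, prices converge to a point satisfying the $n$-firm version of the equation of Brousseau and Kirman's hyperbola. That curve is therefore not an artefact of least squares, of special initial conditions or of the absence of noise. Convergence to Nash equilibrium surprises everybody. If firms entertain countably many slopes, learning that surprises nobody ends above the Nash prices, and in a duopoly it ends at one particular point of the contract curve. Lastly, firms which test their models and start again after each rejection either reach one of these limits or go on rejecting for ever.

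Most later work on this model finds the limits of particular rules. Cooper, Homem-de-Mello and Kleywegt (2015), Hansen, Misra and Pai (2021) and Baek, Farias and Wu (2026) show how ignoring rivals can raise prices. Light and Wang (2026) obtain convergence to Nash equilibrium under independent experiments and to conjectural variations equilibria under correlated ones. Wu and Zeevi (2026) obtain Nash equilibrium under persistent exploration and a continuum of limits when exploration vanishes. Our question is which limits are compatible with the firms continuing to believe their models, whatever consistent rules they use.

The absence of surprise is usually an assumption. Kalai and Lehrer (1993, 1995) assume that the truth is absolutely continuous with respect to beliefs, and deduce convergence to Nash or to subjective equilibrium. Schinkel, Tuinstra and Vermeulen (2002) use a condition of this kind for price setters who ignore their rivals. Nachbar (1997) and Foster and Young (2001) show that accurate prediction can conflict with optimisation in repeated finite games, and Bray and Savin (1986) examine by simulation whether least squares learners would detect their error. In the present model absolute continuity can hold, but it selects among the self-confirming equilibria, and it selects against Nash equilibrium.

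## A simple model

There are $n\ge2$ firms with no costs. The vector of demands in period $t$ is given by the "true model"

$$d(t)=\alpha-Bp(t)+\varepsilon(t). \tag{1}$$

The intercepts $\alpha_i$ are positive. The matrix $B$ is symmetric, positive definite and irreducible, with diagonal entries $\beta_i$ and off-diagonal entries $-\gamma_{ij}\le0$. In a duopoly symmetry is no restriction, since it can be obtained by rescaling one firm's sales. The shocks $\varepsilon_i(t)$ are independent $N(0,\sigma_i^2)$ with $\sigma_i>0$, and $\Sigma=\operatorname{diag}(\sigma_i^2)$. We put no sign restriction on realised prices or sales.

Firm $i$ knows $\sigma_i$ and holds the "perceived model"

$$d_i(t)=a_i-b_ip_i(t)+e_i(t),\qquad e_i(t)\ \text{independent } N(0,\sigma_i^2). \tag{2}$$

It has a prior $\mu_i$ on $(a_i,b_i)\in(0,\infty)^2$. Throughout, $\mu_i$ is the sum of two parts, either of which may be zero. One has a density on the plane. The other is carried by the lines $b_i=b$, for $b$ in a countable set $S_i$, and has a density on each line. If the first part is zero we say that the firm *entertains countably many slopes*. A firm that is sure of its slope, as in Kirman (1975), is an example.

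Firm $i$ may also observe a private signal $\xi_i$, which is a random sequence of real numbers. The signals are independent of the shocks and may be correlated across firms in any way. A *rule* gives $p_i(t)$ as a measurable function of $\xi_i$ and of the firm's own earlier sales. Priors, rules and the law of the signals may depend on $B$ and $\Sigma$, but not on $\alpha$.

The firm's *record* consists of $\xi_i$ and all its own prices and sales. Write $P_\alpha$ for the true law of the process. Write $Q_i^{a,b}$ for the law of the record when the rule is used by a real monopolist with demand (2). The firm's *belief* is $Q_i=\int Q_i^{a,b}\,d\mu_i$.

A rule is *consistent* if, for $\mu_i$-almost every $(a,b)$,

$$\frac1T\sum_{t\le T}\Big(p_i(t)-\frac a{2b}\Big)^2\to0\qquad Q_i^{a,b}\text{-almost surely}. \tag{3}$$

This says that the firm expects to attain the largest possible long-run average profit. When we say in words that prices converge, we mean convergence in the averaged sense of (3). Least squares with a known slope is consistent, and so is least squares with suitable vanishing experiments. With two unknown parameters and no experiments it need not be (den Boer and Zwart (2014)), and our results do not cover inconsistent rules.

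## Self-sustaining equilibria

Let $D=\operatorname{diag}(b_i)$ be a matrix of positive perceived slopes. Each firm's price is optimal for its perceived curve, and its expected sales lie on that curve, exactly when

$$p^*=(B+D)^{-1}\alpha,\qquad a=2Dp^*. \tag{4}$$

This is the *self-sustaining equilibrium* with slopes $D$. The Nash equilibrium $p^N$ is the one with $b_i=\beta_i$ for all $i$. Put $K=D-B$ and $x(t)=p(t)-p^*$. Along any price path, the residuals from the curves (4) are

$$e(t)=\varepsilon(t)+Kx(t). \tag{5}$$

We call the equilibrium *aligned* if $\det K=0$. The derivative of firm $i$'s expected profit with respect to $p_j$ at $p^*$ is $p_i^*K_{ij}$, so alignment means that the Jacobian of profits is singular. In a fully symmetric duopoly the condition reads

$$(2\beta p_1-\alpha-\gamma p_2)(2\beta p_2-\alpha-\gamma p_1)=\gamma^2p_1p_2,$$

which is the hyperbola of Brousseau and Kirman.

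**Lemma 1.** *If $p^*$ is strictly positive and $Kv=0$ for a strictly positive vector $v$, then $p^*$ is Pareto efficient for the firms among non-negative price vectors.*

*Proof.* Suppose that $p\ge0$ gives each firm an expected profit of at least $b_ip_i^{*2}$. Then $p_i>0$ and

$$(\alpha-Bp)_i\ \ge\ b_ip_i^{*2}/p_i\ \ge\ b_i(2p_i^*-p_i),$$

the last inequality being strict unless $p_i=p_i^*$. The difference between the outer terms is $(K(p-p^*))_i$. Since $v'K=0$, all these differences vanish, so $p=p^*$. ∎

One aligned equilibrium will play a special role. Let $\theta>0$ be the smallest eigenvalue of $\Sigma^{-1/2}B\Sigma^{-1/2}$. By the Perron–Frobenius theorem it is simple and has a strictly positive unit eigenvector $u$. Define

$$b_i^\circ=\theta\sigma_i^2,\qquad p^\circ=(B+\theta\Sigma)^{-1}\alpha,\qquad a_i^\circ=2b_i^\circ p_i^\circ. \tag{6}$$

A positive definite symmetric matrix with non-positive off-diagonal entries has a non-negative inverse, so $p^\circ$ is strictly positive. The vector $v=\Sigma^{-1/2}u$ satisfies $Bv=\theta\Sigma v$, so $p^\circ$ is Pareto efficient. For two identical firms it is the joint monopoly price $\alpha/(2(\beta-\gamma))$.

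With noise we cannot ask that errors be zero. We ask instead that nothing happen which a firm thought impossible. A learning process is *perfectly self-sustaining* if, for each $i$, every set of records with $Q_i$-probability zero has $P_\alpha$-probability zero for almost every $\alpha$. This is the condition of Kalai and Lehrer when $\alpha$ is drawn from a positive density. By the theorem of Blackwell and Dubins (1962), each firm's forecast of its whole future record then merges with the correct forecast.

**Theorem 1.** *For every $B$ and $\Sigma$ as above there are signals and rules, not depending on $\alpha$, such that for each firm $i$:*

*(i) $p_i(t)\to a/2b$ almost surely under $Q_i^{a,b}$, for all $a,b>0$;*

*(ii) for every $\alpha$, the law of the firm's record under $P_\alpha$ is absolutely continuous with respect to $Q_i^{a_i^\circ,b_i^\circ}$.*

*In particular $p(t)\to p^\circ$ almost surely. The process is perfectly self-sustaining if each prior gives positive probability to the slope $b_i^\circ$ and, given that slope, has a positive density for the intercept.*

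The signals may be thought of as sunspots which the firms see differently. In the simplest markets they are not needed.

**Theorem 2.** *If $n=2$, or if $\beta_i$, $\gamma_{ij}$ and $\sigma_i$ are each the same for all firms, Theorem 1 holds with deterministic rules and no signals. The intercepts need not be equal.*

Both theorems are proved in the appendix.

## Learning with arbitrary rules: Dynamics

So far the rules have been chosen for the purpose. We now ask what any consistent rules can achieve.

**Theorem 3.** *Let the rules be consistent. For each firm $i$ there is a set of "surprising" records, which depends only on $\sigma_i$ and $S_i$ and has $Q_i$-probability zero, such that the following holds. For almost every $\alpha$, with $P_\alpha$-probability one, either some firm is surprised or prices converge to an aligned equilibrium.*

"Almost every" refers to Lebesgue measure on $\mathbb R^n_{++}$. Some exception is unavoidable, since rules can be designed to guess one particular $\alpha$. Nothing is claimed for a given null set, such as the set of equal intercepts.

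The proof needs some notation. A bar denotes a running mean, $\bar f(t)=t^{-1}\sum_{s\le t}f(s)$. For real sequences put

$$[f,h]=\sum_{t\le T}f(t)h(t),$$

and let all order symbols refer to $T\to\infty$. A sequence $f$ is *tame* if $[f,f]=O(\log T)$, and a vector sequence is tame if its coordinates are. Roughly, a tame sequence is no larger than the error of a sample mean.

We use the following standard fact (Lai and Wei (1982), Lemma 2). If $\nu(t)$ is a martingale difference sequence with bounded conditional variances and $r(t)$ is adapted, then almost surely

$$\sum_{t\le T}r(t)\nu(t+1)=o([r,r])+O(1). \tag{7}$$

**Lemma 2.** *Almost surely $[\bar\varepsilon_i,\bar\varepsilon_j]=\Sigma_{ij}\log T+o(\log T)$.*

*Proof.* For a sequence of independent standard normal variables, $E\bar\varepsilon(t)^2=1/t$, and the covariance of $\bar\varepsilon(s)^2$ and $\bar\varepsilon(t)^2$ is $2/t^2$ for $s\le t$. So $[\bar\varepsilon,\bar\varepsilon]$ has mean $\log T+O(1)$ and variance $O(\log T)$. Chebyshev's inequality and the Borel–Cantelli lemma give the result along $T=\lceil e^{k^2}\rceil$. Monotonicity extends it to all $T$, and polarisation gives the cross terms. ∎

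The next lemma says that no statistic can track the error of the sample mean. It is a pathwise relative of the Cramér–Rao inequality, in the spirit of Rissanen (1986) and Ploberger and Phillips (2003).

**Lemma 3.** *Let $y(t)=\alpha+\varepsilon(t)$, in any dimension. Let $r(t)$ be a real measurable function of the signals and of $y(1),\dots,y(t)$, the same function for all $\alpha$. For almost every $\alpha$, almost surely, for each $j$,*

$$[r,\bar\varepsilon_j]=o([r,r])+O(1).$$

*Proof.* By Fubini's theorem we may draw $\alpha$ from $N(0,\Sigma)$, independently of everything else. The mean of $\alpha_j$ given the signals and $y(1),\dots,y(t)$ is $m(t)=t\bar y_j(t)/(t+1)$. Hence $\nu(t+1)=y_j(t+1)-m(t)$ is a martingale difference for this filtration, with conditional variance at most $2\sigma_j^2$. Also $\varepsilon_j(t+1)$ is a martingale difference for the filtration enlarged by $\alpha$. So (7) applies to both. Now

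$$\bar\varepsilon_j(t)=\varepsilon_j(t+1)-\nu(t+1)+\frac{\bar y_j(t)}{t+1}.$$

The last term is almost surely square summable, and so contributes $O([r,r]^{1/2})$. ∎

### What a monopolist expects to see

Consider one firm's record and a curve $(a,b)\in(0,\infty)^2$. Put $e(t)=d_i(t)-a+bp_i(t)$ and $x(t)=p_i(t)-a/2b$. The record *confirms* the curve if:

**(C1)** $T^{-1}\sum_{t\le T}x(t)^2\to0$ and $\bar e(T)\to0$;

**(C2)** $[\bar e,\bar e]=\sigma_i^2\log T+o(\log T)$;

**(C3)** if $\bar x$ is tame, then $b\in S_i$ and

$$[\bar e-2b\bar x,\ \bar e]=o(\log T),\qquad \sum_{t\le T}\bar x(t)e(t+1)=o(\log T).$$

By (C1), average price tends to $a/2b$ and average sales to $a/2$. So a record confirms at most one curve, which can be read from it. A record is *surprising* if it confirms none.

**Lemma 4.** *If the firm's rule is consistent, the surprising records have $Q_i$-probability zero.*

*Proof.* We show that a monopolist's record almost surely confirms its true curve. (C1) follows from (3) and the law of large numbers, and (C2) from Lemma 2.

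Suppose $b\in S_i$. The second estimate in (C3) follows from (7). For the first, apply Lemma 3 to $y=d_i+bp_i=a+e$ and $r=\bar d_i-b\bar p_i=\bar e-2b\bar x$, which is tame when $\bar x$ is. This proves (C3) for almost every $a$.

It remains to show that, under the part of the prior with a density on the plane, $\bar x$ is almost surely not tame. We may replace that part by the standard normal law on $\mathbb R^2$, which dominates it, and work on the event where $a,b>0$ and (C1) and (C2) hold. Put $\hat b(t)=\bar d_i(t)/\bar p_i(t)$, or zero if the denominator vanishes. Eventually $\hat b-b=(\bar e-2b\bar x)/\bar p_i$, so $\hat b-b$ is tame whenever $\bar x$ is.

The posterior of $b$ after $t$ periods is normal, with variance $s_t^2$ given by

$$s_t^{-2}=\min_c\Big\{1+c^2+\sigma_i^{-2}\sum_{k\le t}(p_i(k)-c)^2\Big\}.$$

Under (C1), therefore, $ts_t^2\to\infty$. Fix $R>0$, and let $I_t$ indicate the event that $ts_t^2\ge R^4$ and $|\hat b(t)-b|\le R/\sqrt t$. The bound on the normal density gives $EI_t\le1/R$. By Fatou's lemma,

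$$Z=\liminf_T\ \frac1{\log T}\sum_{t\le T}\frac{I_t}t$$

has mean at most $1/R$. Under (C1) we have $\sum_{t\le T}(1-I_t)/t\le R^{-2}[\hat b-b,\hat b-b]+O(1)$. So the event that (C1) holds and $\limsup\,[\hat b-b,\hat b-b]/\log T\le R^2/2$ implies $Z\ge1/2$, and has probability at most $2/R$. These events increase with $R$, so all of them are null. ∎

### Proof of Theorem 3

For any $D$, define $x$ and $e$ by (4) and (5), and put

$$r=\bar d-D\bar p,\qquad z=K\bar x,\qquad A=K(B+D)^{-1}.$$

Along every path,

$$r=\bar e-2D\bar x=\bar\varepsilon-(B+D)\bar x,\qquad z=\bar e-\bar\varepsilon=A(\bar\varepsilon-r). \tag{8}$$

By induction on $t$, prices and sales are functions of the signals and of the vectors $y(t)=d(t)+Bp(t)=\alpha+\varepsilon(t)$, and these functions do not involve $\alpha$. So for fixed $D$, Lemma 3 applies to the coordinates of $r$ and of $Ar$.

Let $\mathcal D$ be the countable set consisting of $\operatorname{diag}(\beta_i)$ and all $D$ with $b_i\in S_i$ for every $i$. We discard a null set of $\alpha$ and, for each remaining $\alpha$, a null set of paths. We may then assume that $\bar\varepsilon\to0$, that Lemma 2 holds, and that for every $D\in\mathcal D$ Lemma 3 holds for $r$ and $Ar$, and (7) holds for $\sum\bar x_i(t)\varepsilon_i(t+1)$.

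Suppose that nobody is surprised. Let $D$ contain the confirmed slopes and let $p_i^*=a_i/2b_i$. Averaging (1) and using (C1) gives $Dp^*=\alpha-Bp^*$. So prices converge to the equilibrium (4). By (C2) and Lemma 2, $K\bar x=\bar e-\bar\varepsilon$ is tame. We shall show that $\bar x$ is not tame, from which it follows that $K$ is singular.

Assume then that $\bar x$ is tame. By (C3), $D\in\mathcal D$, and by (8), $r$ is tame.

*Step 1: what each firm's record requires.* Lemma 3 and (C3) give

$$[r_i,\bar\varepsilon_j]=o(\log T),\qquad [r_i,\bar e_i]=o(\log T). \tag{9}$$

Hence $[r_i,z_i]=o(\log T)$, that is, $[\bar e_i,z_i]=2b_i[\bar x_i,z_i]+o(\log T)$. By (C2) and Lemma 2,

$$2[\bar e_i,z_i]-[z_i,z_i]=[\bar e_i,\bar e_i]-[\bar\varepsilon_i,\bar\varepsilon_i]=o(\log T).$$

Put $F_t=\bar x(t)'K\bar x(t)$ and $\Phi_T=\sum_{t\le T}F_t=\sum_i[\bar x_i,z_i]$. Combining the last two estimates and summing over firms,

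$$\sum_i\frac{[z_i,z_i]}{4b_i}=\Phi_T+o(\log T). \tag{10}$$

*Step 2: what symmetry requires.* Since $K$ is symmetric,

$$\frac{(t+1)^2F_{t+1}-t^2F_t}{t}=2\bar x(t)'Kx(t+1)+\frac{x(t+1)'Kx(t+1)}t. \tag{11}$$

Sum over $t<T$. By (5), the first term on the right is $2\bar x(t)'(e(t+1)-\varepsilon(t+1))$, and its sum is $o(\log T)$ by (C3) and (7). The sum of the second term is $o(\log T)$ by (C1) and summation by parts. The left side equals

$$(t+1)F_{t+1}-tF_t+F_{t+1}+F_{t+1}/t,$$

and $F_t\to0$. Therefore $TF_T+\Phi_{T-1}=o(\log T)$. This expression is $T\Phi_T-(T-1)\Phi_{T-1}$. Summing once more gives $\Phi_T=o(\log T)$, and (10) yields

$$[z_i,z_i]=o(\log T)\quad\text{for all } i. \tag{12}$$

*Step 3: what ignorance of $\alpha$ requires.* By (8), (9) and Lemma 2,

$$[z_i,\bar\varepsilon_j]=A_{ij}\sigma_j^2\log T+o(\log T).$$

By (12) and the Cauchy–Schwarz inequality the left side is $o(\log T)$. So $A=0$ and $B=D$, which is impossible because $B$ is not diagonal. Together with Lemma 4, this proves Theorem 3. ∎

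The proof shows why alignment matters. Average prices cannot all settle as fast as a sample mean without somebody noticing. If they settle more slowly, they must do so in a direction which leaves every firm on its perceived demand curve, and only aligned equilibria have such a direction.

## Which aligned equilibria are possible

Alignment is the first-order condition for Pareto efficiency, but without a sign restriction on the welfare weights. The next result narrows the possibilities further.

**Theorem 4.** *Let the rules be consistent. For almost every $\alpha$, the following statements hold with $P_\alpha$-probability one.*

*(a) If prices converge to the Nash equilibrium, every firm is surprised.*

*Suppose in addition that each firm entertains countably many slopes and that nobody is surprised. Let $p^*$ be the limit of prices.*

*(b) $p_i^*>p_i^N$ for every $i$.*

*(c) If $\gamma_{ij}=c_ic_j$ for some positive numbers $c_i$, then $p^*$ is Pareto efficient.*

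*(d) If $n=2$, then $p^*=p^\circ$.*

The condition in (c) holds in every duopoly, in every market of three firms with all $\gamma_{ij}>0$, and whenever the cross-price effects are equal. Part (d) and Theorem 2 settle the duopoly with countably many slopes: $p^\circ$ can be learnt without surprise and nothing else can.

### Proof of Theorem 4

We keep the notation and the null sets of the previous proof. Let $D\in\mathcal D$ and put $G=I+A=2D(B+D)^{-1}$. By (8), $\bar e=G\bar\varepsilon-Ar$. By Lemma 3,

$$[\bar e_i,\bar e_i]=[(G\bar\varepsilon)_i,(G\bar\varepsilon)_i]+(1+o(1))\,[(Ar)_i,(Ar)_i]+O(1),$$

and so, by Lemma 2,

$$\liminf_T\frac{[\bar e_i,\bar e_i]}{\log T}\ \ge\ \sum_jG_{ij}^2\sigma_j^2. \tag{13}$$

If firm $i$ satisfies (C2), it follows that $G_{ii}\le1$. Now $B+D$ is positive definite and its $i$th row has a non-zero off-diagonal entry. The Schur complement formula therefore gives $((B+D)^{-1})_{ii}>1/(\beta_i+b_i)$. Hence $G_{ii}>2b_i/(\beta_i+b_i)$, and

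$$\text{(C2) for firm } i \text{ implies } b_i<\beta_i. \tag{14}$$

(a) If prices converge to $p^N$, firm $i$'s average sales tend to $\beta_ip_i^N$. The only curve it could confirm is then the one in (4) with $D=\operatorname{diag}(\beta_j)$. This contradicts (14).

(b) The confirmed $D$ need not be assumed to lie in $\mathcal D$; we arrange it as follows. For a firm that entertains countably many slopes, a record confirming a slope outside $S_i$ has $Q_i$-probability zero, by the proof of Lemma 4. **In (b)–(d), and wherever they are used, such records also count as surprising.** Then $D\in\mathcal D$, and (14) holds for all firms. Hence

$$(B+\operatorname{diag}(\beta_i))(p^*-p^N)=(\operatorname{diag}(\beta_i)-D)\,p^*$$

is strictly positive. The matrix on the left has a non-negative inverse with positive diagonal, which proves (b).

(c) We have $K=cc'-E$, where $E$ is diagonal with entries $\beta_i-b_i+c_i^2>0$. By Theorem 3, $Kv=0$ for some $v\ne0$. Then $v=(c'v)E^{-1}c$, so the kernel of $K$ contains the strictly positive vector $E^{-1}c$. Apply Lemma 1.

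(d) Here $K$ is singular with negative diagonal, so $K=-ww'$ with $w_1w_2\ne0$. The sequence $Ar=A\bar\varepsilon-z$ is tame, so Lemmas 2 and 3 give $[z_i,\bar\varepsilon_i]=A_{ii}\sigma_i^2\log T+o(\log T)$. By (C2), $[z_i,z_i]+2[z_i,\bar\varepsilon_i]=o(\log T)$. Therefore

$$[z_i,z_i]/\log T\to-2A_{ii}\sigma_i^2.$$

Since $z_1/w_1=z_2/w_2$, the number $A_{ii}\sigma_i^2/w_i^2$ is the same for both firms. From $B+D=2D+ww'$ we obtain

$$A=-\frac{ww'D^{-1}}{2+w'D^{-1}w}.$$

So $\sigma_1^2/b_1=\sigma_2^2/b_2$, that is, $D=\lambda\Sigma$ for some $\lambda$. The matrix $B-\lambda\Sigma=ww'$ is singular and positive semi-definite, so $\lambda=\theta$ and $p^*=p^\circ$. ∎

The matrix $G$ is the derivative of the perceived intercepts with respect to the true ones. Thus (13) says that the equilibrium multiplier must show up in each firm's residuals. Glaeser, Sacerdote and Scheinkman (1996) use excess variance in a similar way to detect interaction across cities. Here it appears within a single agent's history, under any rule.

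## Behaviour of the system when models are tested

Surprise is a property of an infinite record, but a firm can act on it in finite time. A set of $Q_i$-probability zero can be covered by countably many events, each determined by the signal and finitely many periods, whose total probability is as small as we like. The firm can reject its model as soon as one of them occurs. There are therefore *tests* of arbitrarily small size which reject, at some finite date, on every surprising record.

Suppose that each firm has a countable menu. Each item consists of a prior, a consistent rule and such a test. After a rejection the firm discards its data, chooses an item in the light of its own past, and begins again. Foster and Young (2003) and Cho and Kasa (2015) study learning by testing in other settings.

**Theorem 5.** *For almost every $\alpha$, with probability one, either some firm rejects infinitely often or prices converge to an aligned equilibrium other than the Nash equilibrium. If all the priors entertain countably many slopes, that equilibrium satisfies (b)–(d) of Theorem 4.*

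*Proof.* The proofs of Theorems 3 and 4 used two facts about behaviour. Prices are functions of signals and past sales which do not involve $\alpha$, and the records satisfy (C1)–(C3) for countable sets $S_i$. The first fact still holds. Take for $S_i$ the union of the sets in firm $i$'s menu.

If a firm's last rejection is at date $m$, its record from date $m+1$ confirms some curve. We need only check that its whole record does too. Let $\tilde x$ and $\tilde e$ be the running means started at $m+1$. For a constant $c$,

$$\bar x(t)=\tilde x(t)+\frac{c-m\tilde x(t)}t,$$

and similarly for $\bar e$. The corrections are $O(1/t)$. They therefore affect neither tameness, nor (C1), nor (C2), nor the first estimate in (C3). The second sum in (C3) changes by a constant plus

$$c\sum_{m<t\le T}\frac{e(t+1)}t-m\sum_{m<t\le T}\frac{\tilde x(t)e(t+1)}t.$$

Both sums are $o(\log T)$ by summation by parts, because the partial sums of their numerators are $o(t)$. ∎

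The second alternative does occur. Take the rules and priors of Theorem 1, with $\alpha$ drawn from a density. By absolute continuity, the probability that anybody ever rejects tends to zero with the size of the tests.

## An example

Take the slopes used by Brousseau and Kirman, $\beta=3$ and $\gamma=2$, with equal variances $\sigma^2$. Then

$$p_1^N=\frac{3\alpha_1+\alpha_2}{16},\qquad p_1^\circ=\frac{2\alpha_1+\alpha_2}{6},\qquad b_1^\circ=1,$$

and symmetrically for firm 2. With intercepts near one these prices are near $1/4$ and $1/2$.

At the Nash equilibrium the first row of $G$ is $(9/8,\ 3/8)$. By (13), for almost all intercepts and under any rules leading there, each firm finds

$$\liminf_T\ \frac1{\sigma^2\log T}\sum_{t\le T}\bar e_i(t)^2\ \ge\ \frac{45}{32},$$

where its model predicts a limit of 1. An econometrician who treated the market as being in equilibrium would face the same discrepancy, however long the sample.

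Now let both firms be sure that the slope is 1, and let them estimate the intercept by least squares. Then $x_i(t+1)=\bar e_i(t)/2$. Under (C2), Hardy's inequality makes $\bar x$ tame, so by the proof of Theorem 3 somebody is still surprised. The rules of Theorem 2 differ in one essential respect. They correct the estimate of the intercept by, asymptotically, one quarter of the least squares correction. With this slower adjustment prices converge to $p^\circ$, and the likelihood ratio that each firm's record provides against its limiting curve remains bounded.

## Conclusions

In the markets studied here, very few self-sustaining equilibria can be learnt consistently without the path refuting somebody's belief. For almost all intercepts they must be aligned, and the Nash equilibrium is never among them. In a duopoly with countably many perceived slopes a single one remains, and it is Pareto efficient. The contrast which Brousseau and Kirman found between the cooperative and the Nash solutions thus extends from least squares without noise to all consistent rules with noise.

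The two halves of the argument differ in scope. The restrictions apply to every consistent rule, whereas the constructions require rules tuned to the market, and we do not claim that firms would come upon them by chance. For more than two firms we have not found the exact set of attainable equilibria, and we have proved their efficiency only for cross-price effects of product form. Linearity, normality and the symmetry of $B$ all enter the proof of Theorem 3. It remains open whether three or more firms with asymmetric cross-price effects can stay unaware of each other at an equilibrium that is not aligned.

## Appendix

We call a sequence of independent standard normal variables, or vectors, *white noise*. By Kakutani (1948), the law of a sequence of independent $N(m_k,s_k^2)$ variables with $s_k>0$ is equivalent to that of white noise if $\sum_k\{m_k^2+(s_k^2-1)^2\}<\infty$.

### The rules

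Group the periods $2k-1$ and $2k$ into round $k$. In this round firm $i$ charges $q_i(k)-v_ik^{-1/4}$ and then $q_i(k)+v_ik^{-1/4}$, where $v=\Sigma^{-1/2}u$ and $q_i(1)$ is any constant. It estimates its slope by

$$\tilde b_i(k)=\frac{\sum_{j\le k}\big(d_i(2j-1)-d_i(2j)\big)}{2v_i\sum_{j\le k}j^{-1/4}}.$$

As with Hodges' estimator, one value is favoured. The firm sets $\hat b_i(k)=b_i^\circ$ if $|\tilde b_i(k)-b_i^\circ|\le k^{-1/5}$ or $\tilde b_i(k)\le0$, and $\hat b_i(k)=\tilde b_i(k)$ otherwise. With $m_i(k)$ its mean sales in the round, it then puts

$$q_i(k+1)=q_i(k)+\frac{g_k}2\left(\frac{m_i(k)+\sigma_i\xi_i(k)/\sqrt2}{\hat b_i(k)}-q_i(k)\right). \tag{A1}$$

The gains and signals are chosen below. In both constructions $kg_k$ has a positive finite limit, and the $\xi(k)$ are independent, centred and normal with variance $O(\sqrt k)$, possibly zero.

*Proof of property (i).* Consider a monopolist with curve $(a,b)$, and drop the index $i$. The error $\tilde b(k)-b$ depends only on the differences between the two shocks in each round. It is $o(k^{-1/5})$ by the law of the iterated logarithm, so $\hat b(k)\to b$. Equation (A1) becomes

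$$q(k+1)=(1-g_kc_k)q(k)+\frac{g_ka}{2\hat b(k)}+g_k\nu(k),\qquad c_k=\frac12+\frac b{2\hat b(k)}\to1.$$

Given the differences, the $\nu(k)$ are independent and centred with variance $O(\sqrt k)$. So $\sum g_k\nu(k)$ converges almost surely. Then $w(k)=q(k)-a/2b+\sum_{j\ge k}g_j\nu(j)$ satisfies $w(k+1)=(1-g_kc_k)w(k)+o(g_k)$. Since $g_k\to0$ and $\sum g_k=\infty$, we have $w(k)\to0$. This proves (i).

*Reduction of property (ii).* Let $e$ be the residuals from the curves $(a_i^\circ,b_i^\circ)$, and put

$$f_i(k)=\frac{e_i(2k-1)+e_i(2k)}{\sqrt2\,\sigma_i},\qquad h_i(k)=\frac{e_i(2k-1)-e_i(2k)}{\sqrt2\,\sigma_i}.$$

Define $\omega$ from $\varepsilon$ as $f$ is defined from $e$. Firm $i$'s record is the same function of $(\xi_i,f_i,h_i)$ under $P_\alpha$ as under $Q_i^{a_i^\circ,b_i^\circ}$. Under the latter, $f_i$ and $h_i$ are white noises, independent of each other and of $\xi_i$.

In the market $Kv=0$, so by (5) the experiments do not affect the residuals. Hence $h$ is white noise, independent of $\omega$ and of the signals. Moreover $\tilde b_i(k)-b_i^\circ$ is a function of $h_i$ and is $o(k^{-1/5})$.

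From now on we condition on $h$. The $\hat b_j(k)$ are then fixed positive numbers, equal to $b_j^\circ$ for all $j$ from some round $N\ge2$ onwards. It suffices to prove the following.

> (∗) The law of $(\xi_i,f_i)$ is absolutely continuous with respect to the law of $\xi_i$ paired with an independent white noise.

Given the signals, the vector $(f_i(k))_{k<N}$ has a density, since each $f_i(k)$ is $\omega_i(k)$ plus a predetermined term. So only the rounds $k\ge N$ need attention. Put

$$y(k)=2\sqrt2\,\theta\,\Sigma^{1/2}(q(k)-p^\circ),\qquad L=\frac{\Sigma^{-1/2}B\Sigma^{-1/2}-\theta I}{2\theta}.$$

The matrix $L$ is symmetric, vanishes on $u$ and is positive definite on $u^\perp$. For $k\ge N$, (5) and (A1) become

$$f(k)=\omega(k)-Ly(k),\qquad y(k+1)=(1-g_k)y(k)+g_k\big(f(k)+\xi(k)\big). \tag{A2}$$

The omitted term $Ly$ is not square summable. The aim is to make it unpredictable from past residuals, as the insider's trades are unpredictable from the order flow in Kyle (1985).

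**Lemma A.** *Consider (A2) in one dimension, with $L=\ell>0$ and $0<g_k<1/(1+\ell)$. Define $V_k$ and $C_k$ by*

$$V_k=\frac{g_k}{\ell\,(1-(1+\ell)g_k)},\qquad V_{k+1}=\frac{g_k(1-g_k)}\ell+g_k^2C_k,$$

*and suppose $C_k\ge0$. Let $y(N)\sim N(0,V_N)$, $\xi(k)\sim N(0,C_k)$ and $\omega(k)\sim N(0,1)$, for $k\ge N$, all be independent. Then the $f(k)$ are independent $N(0,1+\ell^2V_k)$. If $g_k=O(1/k)$, their joint law is equivalent to that of white noise.*

*Proof.* Suppose that $y(k)$ has variance $V_k$ and is independent of the earlier values of $f$. Then the pair $(f(k),y(k+1))$ is also independent of them, and

$$\operatorname{Cov}(y(k+1),f(k))=-(1-g_k)\ell V_k+g_k(1+\ell^2V_k)=0.$$

Using this,

$$\operatorname{Var}y(k+1)=(1-g_k)(1-g_k-\ell g_k)V_k+g_k^2C_k=V_{k+1}.$$

All the variables are jointly normal, so the induction continues. The last statement follows from Kakutani's theorem. ∎

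### Proof of Theorem 1

Take the least squares gains $g_k=1/k$. Choose $k_0$ larger than $1+\ell$ for every eigenvalue $\ell$ of $L$, and take $N\ge k_0$. For $\ell>0$ and $k\ge k_0$, Lemma A prescribes

$$C_k(\ell)=\frac{(1+\ell)k-\ell}{\ell(k-\ell)},$$

which is positive and bounded in $k$. Fix an orthonormal basis of $u^\perp$ consisting of eigenvectors of $L$. Let $\zeta(k)\in u^\perp$ have independent centred normal coordinates in this basis, with the variances $C_k(\ell)$. Let $\chi(k)$ be standard normal, and take all these variables independent. The signals are zero before $k_0$, and

$$\xi(k)=\zeta(k)+k^{1/4}\chi(k)\,u,\qquad k\ge k_0.$$

Firm $i$ sees only the $i$th coordinate. Since $Lu=0$, solving (A2) gives

$$f(k)=\omega(k)-\frac1{k-1}\,L\Big((N-1)y(N)+\sum_{j=N}^{k-1}\big(f(j)+\zeta(j)\big)\Big). \tag{A3}$$

Fix $i$. Regress $\zeta(k)$ on $\xi_i(k)$, writing $\zeta(k)=\zeta^\perp(k)+\rho_k\xi_i(k)$ with $\zeta^\perp$ independent of $\xi_i$. The covariance of $\zeta(k)$ and $\xi_i(k)$ is bounded, while $\operatorname{Var}\xi_i(k)\ge u_i^2\sqrt k$. Hence $E|\rho_k\xi_i(k)|^2=O(k^{-1/2})$.

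Let $\xi_i^*$ be an independent copy of $\xi_i$, and put $\zeta^*(k)=\zeta^\perp(k)+\rho_k\xi_i^*(k)$. Then $\zeta^*$ has the law of $\zeta$ and is independent of $\xi_i$. Let $y^*(N)\in u^\perp$ be a further independent normal vector, whose coordinates are independent with the variances $V_N$ of Lemma A. Define $f^*$ by (A3), with $y^*(N)$ and $\zeta^*$ in place of $y(N)$ and $\zeta$.

The sequence $f^*$ is independent of the pair formed by $\xi_i$ and the rounds before $N$. Its coordinate along $u$ is white noise, and Lemma A applies to each of its other coordinates. These coordinates are independent, so the law of $f^*$ is equivalent to that of white noise.

Finally, $f$ solves the equation defining $f^*$ with $\omega$ replaced by $\omega-\Delta$, where

$$\Delta(k)=\frac1{k-1}\,L\Big((N-1)\big(y(N)-y^*(N)\big)+\sum_{j=N}^{k-1}\rho_j\big(\xi_i(j)-\xi_i^*(j)\big)\Big).$$

The terms of the sum are independent and centred, so $E|\Delta(k)|^2=O(k^{-3/2})$ and $\sum|\Delta(k)|^2<\infty$ almost surely. Condition on all the underlying variables except $(\omega(k))_{k\ge N}$. Then $\Delta$ is fixed, and by Kakutani's theorem $f$ and $f^*$ have equivalent laws. This proves (∗), and hence (ii).

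Convergence to $p^\circ$ follows from (i) and (ii). For the last statement of the theorem, a $Q_i$-null set is $Q_i^{a,b_i^\circ}$-null for almost every $a>0$. Since $a_i^\circ$ is a non-zero linear function of $\alpha$, (ii) shows that the set is $P_\alpha$-null for almost every $\alpha$. ∎

### Proof of Theorem 2

In the stated cases $L=\ell\,\Pi$ for a single $\ell>0$, where $\Pi$ is the orthogonal projection on $u^\perp$. Take $\xi=0$ and

$$g_1=\frac1{2+\ell},\qquad \frac1{g_{k+1}}=1+\ell+\frac1{g_k(1-g_k)}.$$

Then $0<g_k<1/(1+\ell)$, and $C_k=0$ in Lemma A. Also

$$\frac1{g_{k+1}}-\frac1{g_k}=1+\ell+\frac1{1-g_k},$$

so $kg_k\to1/(2+\ell)$. In the example $\ell=\gamma/(\beta-\gamma)=2$, which gives the factor of one quarter.

By (A2), the sequence $(f(k))_{k\ge N}$ is a function of $\Pi y(N)$ and of the fresh shocks $(\omega(k))_{k\ge N}$. By Lemma A, its law is equivalent to that of white noise when $\Pi y(N)$ is centred normal with covariance $V_N\Pi$. Its law is therefore absolutely continuous with respect to that of white noise whenever $\Pi y(N)$ has a density on $u^\perp$.

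Fix $i$, and condition on all rounds before $N-1$ and on $f_i(N-1)$. Then $y_i(N)$ is fixed. By (A1), the $y_j(N)$ for $j\ne i$ are independent non-degenerate normal variables. Since $u_i\ne0$, the projection $\Pi$ maps the hyperplane $y_i=0$ one-to-one onto $u^\perp$. So $\Pi y(N)$ has a conditional density on $u^\perp$.

Thus, given $(f_i(k))_{k<N}$, the law of $(f_i(k))_{k\ge N}$ is absolutely continuous with respect to that of white noise. This proves (∗). The remaining statements follow as in Theorem 1. ∎
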